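# Which Distributionally Robust Formulations Can Be Efficient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven cost predictor is *efficient* if it is the least conservative one with a prescribed out-of-sample guarantee. Bennouna, Van Parys and Lucas asked whether general $f$-divergence or optimal transport formulations are efficient in any natural statistical framework. We call a framework natural if it commutes with relabeling and merging outcomes, and we characterize all convex formulations that are optimal in such a framework. For $f$-divergences the answer is explicit: efficiency is possible if and only if the derivative of the conjugate $f^*$ is the moment generating function of a positive random variable. This variable is the size of the cluster of repeated observations to which a typical record belongs. The Hellinger, Jensen–Shannon, reverse Kullback–Leibler and modified $\chi^2$ formulations are each efficient under an explicit sampling scheme. Every formulation that fails the criterion is dominated by a single predictor, which keeps its guarantee in all natural frameworks at once. Finally, optimal transport formulations are inefficient under independent or clustered sampling, whatever corruption budget is given to an adversary.

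## 1 Introduction

Consider a decision-maker who wants to solve
$$\min_{x\in\mathcal X}\ \mathbb E_P[\ell(x,\xi)],$$
where $\xi$ takes values in an infinite compact metric space $\Sigma$ and the loss is continuous. The distribution $P$ is unknown, and the data are summarized by an observed distribution $\hat P_T$. A decision matters only through its loss $\ell=\ell(x,\cdot)\in C(\Sigma)$, whose expectation we write as $P\ell$.

Let $\mathcal P$ be the set of distributions on $\Sigma$. A *formulation* is a closed set $B\subseteq\mathcal P\times\mathcal P$ that contains the diagonal. It assigns to an observed distribution $\mu$ the ambiguity set $B(\mu)=\{P:(\mu,P)\in B\}$ and the distributionally robust (DRO) predictor
$$\hat c_B(\ell,\mu)=\max\{P\ell: P\in B(\mu)\}.$$
Two widely used families are $f$-divergence balls (Ben-Tal et al., 2013; Duchi and Namkoong, 2021) and optimal transport balls (Mohajerin Esfahani and Kuhn, 2018). Guarantees alone do not tell us which to use, as many balls have one once they are large enough. Central limit theory does not settle the choice either, since smooth $f$-divergences agree to first order (Duchi et al., 2021).

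### 1.1 Efficiency

Fix a *speed* $a_T\to\infty$. A sequence of events $E_T$ is *rare* if $\limsup_T a_T^{-1}\log\operatorname{Prob}(E_T)\le-1$. The usual exponential guarantee at rate $r$ corresponds to $a_T=rT$.

A *predictor* is a function $\hat c:C(\Sigma)\times\mathcal P\to\mathbb R$ that is upper semicontinuous in its second argument. It is *valid* if
$$\{\hat c(\ell,\hat P_T)<P\ell\}\ \text{ is rare under }P,\quad\text{for all }\ell\text{ and }P.\tag{1}$$
The pointwise infimum $c^\star$ of all valid predictors is the *envelope*. A predictor is *efficient* if it is valid and equals the envelope.

The guarantee (1) concerns one decision at a time. Since $\hat c_B$ is 1-Lipschitz in $\ell$, a valid $\hat c_B$ plus any positive constant is also valid simultaneously over any compact set of losses.

For independent samples, the Kullback–Leibler (KL) predictor is efficient (Van Parys et al., 2021; see Liu et al., 2023, for uniform guarantees). Bennouna et al. (2022) add adversarial noise and misspecification, and show that their holistic robust predictor is then efficient. Related results cover contaminated populations (Chan et al., 2024), random noise (Van Parys, 2024), and parametric processes with a large deviation principle (Sutter et al., 2024).

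Each of these works starts from a data model and derives a formulation. In their conclusion, Bennouna et al. (2022) raise the inverse question for $f$-divergences and optimal transport:

> *Given a robust formulation, is there a natural statistical framework in which it is efficient?*

### 1.2 Natural Frameworks

The question needs some restriction on the framework. Otherwise one could make an arbitrary divergence $D$ optimal by drawing $\hat P_T=\mu$ from a fine grid with probability proportional to $e^{-TD(\mu,P)}$. We impose a single invariance, in the spirit of Chentsov (1982): coarsening the data should be the same as collecting coarse data.

**Definition 1.1.** A *framework* assigns to each $T$, each compact metric space $E$, and each distribution $P$ on $E$, the law of a random distribution $\hat P_T$ on $E$. It is *natural* if, for every Borel map $\pi:E\to E'$, the image $\pi_\#\hat P_T$ has the law assigned to $\pi_\#P$.

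Independent sampling is natural. So are sampling with duplicates, weights drawn independently of the outcomes, Pólya urns, and repeated resampling from earlier samples. We assume neither consistency nor a large deviation principle. Danos and Garnier (2015) studied this invariance for the Dirichlet process. The following description comes directly from Kallenberg's representation of symmetric random measures.

**Lemma 1.2.** *A framework is natural if and only if, in law,*
$$\hat P_T=w_0P+\sum_{j\ge1}w_j\delta_{\xi_j}.\tag{2}$$
*Here $(w_j)_{j\ge0}$ are random nonnegative weights with sum one, whose law depends only on $T$. The $\xi_j$ are independent draws from $P$, independent of the weights.*

We refer to $w_j\delta_{\xi_j}$ as a *cluster*.

### 1.3 Contributions

We associate with every convex formulation a subset, its *core*. The formulation gives the envelope of some natural framework exactly when it predicts the same costs as its core (Theorem 2.2).

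We then solve this condition for $f$-divergences, without assuming smoothness or strict convexity (Theorem 3.2). Efficiency at one radius, in one framework, at any speed, forces all derivatives of $f^*$ to be nonnegative. Conversely, that condition yields efficiency at all radii in one explicit framework.

Finally, we add an adversary with an arbitrary corruption budget. We identify the envelope and show that it is never an optimal transport predictor (Theorem 4.2).

Several ingredients are known. Randomly weighted measures produce $f$-divergences as rate functions; see Lynch and Sethuraman (1987), Csiszár et al. (1999), Ganesh and O'Connell (2000), Trashorras and Wintenberger (2014), and Broniatowski and Stummer (2023). Our sampling scheme is a variant of Pitman's (2003) Poisson–Kingman construction. The passage from a rate function to an efficient predictor follows Van Parys et al. (2021) and Sutter et al. (2024). The main new content is the converse direction, which must rule out all natural frameworks simultaneously.

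**Notations.** Spaces of probability measures carry the weak topology. We write $\mu h=\int h\,d\mu$. A pair $(\mu,P)$ is *finite* if $\mu$ and $P$ have the same finite support. Proofs are in the appendices.

## 2 Convex Formulations

We first describe the statistical error that a given set of weights can produce. The *profile* of the weights in (2) is the distribution
$$m_T=w_0\delta_0+\sum_{j\ge1}w_j\delta_{a_Tw_j}$$
on the compact interval $[0,\infty]$. It is the law of the rescaled size of the cluster containing a randomly chosen record. For $h\in C(\Sigma)$ and $0<s<\infty$, let
$$e_s(h,P)=\frac1s\log Pe^{sh},\qquad e_0(h,P)=Ph,\qquad e_\infty(h,P)=\max_{\operatorname{supp}P}h.$$
This function is continuous and nondecreasing in $s\in[0,\infty]$. For any distribution $m$ on $[0,\infty]$, define
$$\Lambda_m(h,P)=\int e_s(h,P)\,m(ds),\qquad I_m(\mu,P)=\sup_{h\in C(\Sigma)}\{\mu h-\Lambda_m(h,P)\}.$$
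Such mixtures of entropic risk measures also appear in Mu et al. (2024). They arise here because (2) gives
$$\log\mathbb E\big[e^{a_T\hat P_Th}\,\big|\,w\big]=a_T\Lambda_{m_T}(h,P).\tag{3}$$

We call $K_m=\{(\mu,P):I_m(\mu,P)\le1\}$ an *elementary ball*. The profile $m=\delta_r$ gives the KL ball of radius $r$. The profile $(1-\alpha)\delta_0+\alpha\delta_\infty$ gives Huber contamination of a fraction $\alpha$ within the support of $P$.

**Definition 2.1.** For a convex formulation $B$, let $M(B)=\{m:K_m\subseteq B\}$. The *core* of $B$ is
$$B^\circ=\operatorname{cl}\bigcup_{m\in M(B)}K_m.$$

The core is a formulation contained in $B$, since $K_{\delta_0}$ is the diagonal. The next theorem says that the rest of $B$ protects against no natural statistical error.

**Theorem 2.2 (Classification of Convex Formulations).** *Let $B$ be a convex formulation.*

1. *Consider any natural framework and speed for which $c^\star\le\hat c_B$, as is the case when $\hat c_B$ is valid. Then $c^\star\le\hat c_{B^\circ}$. Moreover, every predictor that is continuous in $\mu$ and strictly above $\hat c_{B^\circ}$ is valid.*
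2. *There is a natural framework whose envelope at speed $T$ is $\hat c_{B^\circ}$.*

*Hence $\hat c_B$ is the envelope of some natural framework if and only if $\hat c_B=\hat c_{B^\circ}$. If the two differ, there is a single predictor $\hat c'\le\hat c_B$, with $\hat c'\ne\hat c_B$, that is valid for every natural framework and speed for which $\hat c_B$ is valid.*

## 3 Divergence Formulations

### 3.1 Cluster Generators

A *generator* is a convex function $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$ that does not vanish on a whole neighborhood of 1. Nonnegativity is a normalization, obtained by subtracting a multiple of $t-1$. Set
$$f(0)=\lim_{t\downarrow0}f(t),\qquad H=\lim_{t\to\infty}\frac{f(t)}t,\qquad \varphi(h)=f^*(h)=\sup_{t>0}\{ht-f(t)\}.$$
The conjugate $\varphi$ is finite on $(-\infty,H)$. If $\mu=tP+\mu^\perp$ is the Lebesgue decomposition, then
$$D_f(\mu\|P)=\int f(t)\,dP+H\mu^\perp(\Sigma).$$
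Note that the observed distribution is the first argument. Let $\hat c_{f,\rho}$ be the predictor of the convex formulation $\{D_f\le\rho\}$. This formulation is all of $\mathcal P\times\mathcal P$ when $\rho\ge f(0)+H$.

**Definition 3.1.** A generator $f$ is a *cluster generator* if there is a random variable $S$ with values in $(0,\infty)$ such that
$$\varphi'(h)=\mathbb E\,e^{hS}\qquad\text{for all }h<H.\tag{4}$$

Such a generator specifies a sampling scheme, its *cluster framework*. Put $\nu(ds)=\operatorname{Prob}(S\in ds)/s$.

- Draw cluster sizes $s_j$ from a Poisson process with intensity $T\nu$.
- If $H<\infty$ and $\mathbb E e^{HS}<\infty$, add the points of an independent Poisson process with intensity $e^{-H_Ts}\,ds/s$, where $H_T=H+T^{-1/2}$.
- The total size $L_T=\sum_js_j$ satisfies $L_T/T\to1$ in probability. Choose $\epsilon_T\to0$ so slowly that $\epsilon_T\sqrt T\to\infty$ and $\operatorname{Prob}(|L_T/T-1|\le\epsilon_T)\to1$. For large $T$, condition on this event.
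- Give each cluster an independent outcome $\xi_j\sim P$, and report $\hat P_T=\sum_js_j\delta_{\xi_j}/L_T$.

The data set thus has size about $T$, and a typical record lies in a cluster of size $S$. The second step is a form of misspecification: it adds giant clusters of total size at least $\alpha T$ with probability $e^{-\alpha H_TT}$. None of the examples in Section 3.2 needs it.

**Theorem 3.2 (Classification of Divergences).** *Let $f$ be a generator and $0<\rho<f(0)+H$. The following are equivalent.*

- *(a) $\hat c_{f,\rho}$ is efficient in some natural framework at some speed.*
- *(b) $f$ is a cluster generator.*
- *(c) $\varphi$ is infinitely differentiable on $(-\infty,H)$, with $\varphi^{(k)}\ge0$ for all $k\ge1$.*

*If they hold, then in the cluster framework of $f$ the predictor $\hat c_{f,r}$ is efficient at speed $rT$, for every $r>0$. If they fail, $\hat c_{f,\rho}$ is dominated by a single predictor as in Theorem 2.2.*

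The intuition behind necessity is as follows. By Theorem 2.2, an elementary ball must touch the divergence ball from inside at each extreme point. In the normal direction $h$, the likelihood ratio at a boundary point of the divergence ball is $\varphi'(h)$. For an elementary ball it is a positive mixture of the exponentials $e^{sh}$. The touching ball may vary from point to point. However, one extreme point can carry any finite list of likelihood ratios, which forces (4).

### 3.2 Special Cases

Inverting $f'$ gives the following cluster generators. Gamma laws are listed by shape and rate.

| Divergence | $f(t)$ | $\varphi'(h)$ | Cluster size $S$ |
|---|---|---|---|
| $\mathrm{KL}(\mu\Vert P)$ | $t\log t-t+1$ | $e^h$ | $1$ |
| Jensen–Shannon | $t\log t-(1+t)\log\frac{1+t}2$ | $e^h/(2-e^h)$ | Geometric$(1/2)$ |
| Hellinger | $2(\sqrt t-1)^2$ | $(1-h/2)^{-2}$ | Gamma$(2,2)$ |
| $\mathrm{KL}(P\Vert\mu)$ | $t-1-\log t$ | $(1-h)^{-1}$ | Gamma$(1,1)$ |
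| Modified $\chi^2$ | $(t-1)^2/(2t)$ | $(1-2h)^{-1/2}$ | Gamma$(\frac12,\frac12)$ |
| Cressie–Read, $\gamma<1$ | $\frac{t^\gamma-\gamma t+\gamma-1}{\gamma(\gamma-1)}$ | $(1-h/\beta)^{-\beta}$, $\beta=\frac1{1-\gamma}$ | Gamma$(\beta,\beta)$ |

For Jensen–Shannon, the cluster framework is a Pólya urn with concentration $T$ and about $T$ draws. For reverse KL, it is the Dirichlet process with parameter $TP$. The balls of Duchi and Namkoong (2021) correspond to $\gamma<0$. They exclude all unobserved outcomes, and are therefore not valid under independent sampling for large $r$. Theorem 3.2 identifies data for which they are exactly optimal.

Condition (4) implies $f'(0+)=-\infty$. This rules out total variation, triangular discrimination, and all Cressie–Read divergences with $\gamma>1$, including Pearson's $f(t)=(t-1)^2$.

The Jeffreys divergence $\mathrm{KL}(\mu\|P)+\mathrm{KL}(P\|\mu)$ fails as well, although both of its summands pass. Here $H=\infty$, and $\tau=\varphi'$ solves $(1+\tau)\tau'=\tau^2$. Under (4), $\tau$ would be a nonconstant entire function. The equation prevents it from taking the values $0$ and $-1$, contradicting Picard's theorem.

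## 4 Corruption and Optimal Transport

Transport costs depend on the geometry of $\Sigma$, which a natural framework cannot see. We therefore add an adversary who can see it.

A *budget* is a set $R\subseteq\mathcal P\times\mathcal P$ that is the union of the diagonal and an arbitrary open set. It lists the permitted changes from one distribution to another. One example permits noise in an open set together with misspecification of less than a fraction $\alpha$. Another permits all changes of transport cost below a threshold.

As in Bennouna et al. (2022), we consider two orders. An *adaptive* adversary sees the sampled distribution $\hat Q_T$ and reports any $\hat P_T$ with $(\hat Q_T,\hat P_T)\in R$. An *oblivious* adversary picks $Q$ with $(P,Q)\in R$, and the data are sampled from $Q$. Validity now requires (1) against every adversary of the given type.

**Proposition 4.1 (Holistic Envelopes).** *Suppose sampling follows the cluster framework of a cluster generator $f$, or is independent with $D_f=\mathrm{KL}$. At speed $rT$ with $r>0$, the envelope is $\hat c_Z$, where*
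$$Z=\{(\mu,P):\exists Q,\ (Q,\mu)\in\operatorname{cl}R,\ D_f(Q\|P)\le r\}$$
*for adaptive adversaries, and*
$$Z=\{(\mu,P):\exists Q,\ (P,Q)\in\operatorname{cl}R,\ D_f(\mu\|Q)\le r\}$$
*for oblivious adversaries.*

One might hope to choose $R$ so that the combined set is a transport ball. This is impossible, because transport balls have corners and statistical error rounds them.

**Theorem 4.2 (Inefficiency of Optimal Transport).** *Let $\Sigma$ be a compact convex subset of a normed space, with diameter $\Delta$. Let $\omega$ be continuous and strictly increasing with $\omega(0)=0$, and let $W(\mu,P)$ be the optimal transport cost for $\omega(\|\xi-\xi'\|)$. Take $0<\varepsilon<\Delta/2$ and $B=\{W\le\omega(\varepsilon)\}$.*

*In the setting of Proposition 4.1, $\hat c_B$ differs from the envelope for every $r>0$, every budget, and either type of adversary. Whenever $\hat c_B$ is valid, it is dominated by a different valid predictor.*

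The choice $\omega(u)=u^p$ covers Wasserstein balls of every finite order. In particular, the theorem applies when the adversary's own budget is a Wasserstein ball.

## 5 Conclusion

Among natural frameworks, choosing an efficient $f$-divergence amounts to specifying a law for cluster sizes and an exponent for rare giant clusters. A divergence with no such interpretation can be improved without losing any guarantee. Transport balls can describe corruption, but they cease to be efficient once independent or clustered sampling error is added.

These statements are asymptotic and compare predictors that see only the observed distribution. A decision-maker who also sees cluster labels can do better. Theorems 2.2 and 3.2 concern frameworks that ignore the meaning of outcomes. Theorem 4.2 allows outcome-dependent corruption, applied either before or after sampling.

## Appendix A. Omitted proofs of Sections 1 and 2

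### A.1 Proof of Lemma 1.2

A framework of the form (2) is clearly natural. Conversely, let $P$ be Lebesgue measure on $[0,1]$. Naturality makes the law of $\hat P_T$ invariant under all measure-preserving Borel maps. Every random probability measure with this invariance has the form (2) (Kallenberg, 2005, Chapter 1). Every distribution on a compact metric space is a Borel image of Lebesgue measure, so naturality extends (2) to all $P$ with the same weights. ∎

### A.2 Bounds on the envelope

A formulation $Z$ *covers* if $\{\hat P_T\in V\}$ is rare under $P$ whenever $V$ is closed and $V\times\{P\}$ is disjoint from $Z$. A pair $(\mu,P)$ is *plausible* if there is no neighborhood $U$ of $\mu$ for which $\{\hat P_T\in U\}$ is rare under $P$. With corruption, covering refers to all adversaries and plausibility to some adversary.

**Lemma A.1.** *Let $Z$ be a formulation.*

1. *If $Z$ covers, every predictor continuous in $\mu$ and strictly above $\hat c_Z$ is valid, and $c^\star\le\hat c_Z$. If a predictor $\hat c$ exceeds $\hat c_Z$ somewhere, there is a predictor $\hat c'\le\hat c$, $\hat c'\ne\hat c$, that is valid whenever $\hat c$ is valid and $Z$ covers.*
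2. *If every pair in $Z$ is a limit of plausible pairs, then $c^\star\ge\hat c_Z$.*
3. *If $B$ is a convex formulation and $\hat c_Z=\hat c_B$, then $Z\subseteq B$, and $Z(\mu)$ contains all extreme points of $B(\mu)$.*

*Proof.* (1) Let $g$ be continuous with $g>\hat c_Z(\ell_0,\cdot)$. The closed set $\{g\le P\ell_0\}$ contains no $\mu$ with $(\mu,P)\in Z$. If $Z$ covers, the event that $\hat P_T$ falls in this set is rare.

Given $\mu_0$ and $y>\hat c_Z(\ell_0,\mu_0)$, we may take $g=y+L\operatorname{dist}(\cdot,\mu_0)$ with $L$ large, because $\hat c_Z(\ell_0,\cdot)$ is bounded and upper semicontinuous. This gives $c^\star\le\hat c_Z$. To obtain $\hat c'$, choose $y<\hat c(\ell_0,\mu_0)$ and replace $\hat c(\ell_0,\cdot)$ by its minimum with $g$.

(2) Let $\hat c$ be valid. The set $\{\hat c(\ell,\cdot)<P\ell\}$ is open, so $\hat c(\ell,\mu)\ge P\ell$ at every plausible pair. Upper semicontinuity extends this inequality to limits.

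(3) By separation, $B(\mu)$ is the closed convex hull of the compact set $Z(\mu)$. Apply Milman's converse to the Krein–Milman theorem. ∎

### A.3 Elementary balls

For fixed $h$ and $P$, write
$$\Psi(\lambda,m)=\frac{1+\Lambda_m(\lambda h,P)}\lambda=\frac1\lambda+\int e_{\lambda s}(h,P)\,m(ds),\qquad\sigma_m(h,P)=\inf_{\lambda>0}\Psi(\lambda,m).$$
Let $b(h,P)=\max\{\mu h:(\mu,P)\in B\}$.

**Lemma A.2.** *We have $\sigma_m(h,P)=\max\{\mu h:(\mu,P)\in K_m\}$, and this quantity is continuous in $m$. Consequently $M(B)=\{m:\sigma_m\le b\}$ is compact.*

*Proof.* The functional $\Lambda_m(\cdot,P)$ is convex and monotone, and it commutes with adding constants. Hence $\Lambda_m(h,P)=\max_{\mu\in\mathcal P}\{\mu h-I_m(\mu,P)\}$. Since $I_m(P,P)=0<1$, the formula follows from Lagrangian duality.

For $\lambda\ge L$ we have $\Psi(\lambda,m)\ge\Psi(L,m)-1/L$. For $\lambda\le1/L$ and $L\ge1+2\|h\|_\infty$ we have $\Psi(\lambda,m)\ge\Psi(1,m)$. So $\sigma_m$ is within $1/L$ of $\min_{\lambda\in[1/L,L]}\Psi(\lambda,m)$, which is continuous in $m$. The description of $M(B)$ follows by separation. ∎

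For a natural framework and a speed, define
$$J(m)=\sup_{U\ni m\text{ open}}\ \liminf_{T\to\infty}\ -\frac1{a_T}\log\operatorname{Prob}(m_T\in U)\ \in[0,\infty].$$

**Lemma A.3.** *If $J(m)+I_m(\mu,P)\ge1$ for all $m$ and all $(\mu,P)\notin Z$, then $Z$ covers.*

*Proof.* Fix $P$, a closed set $V$ with $V\times\{P\}$ disjoint from $Z$, and $\delta>0$. For each $m$ and each $\mu\in V$ there is $h$ with $J(m)+\mu h-\Lambda_m(h,P)>1-\delta$. For neighborhoods $U\ni m$ and $U'\ni\mu$, equation (3) and Markov's inequality give
$$\operatorname{Prob}(m_T\in U,\ \hat P_T\in U')\le\operatorname{Prob}(m_T\in U)\exp\Big(-a_T\Big[\inf_{\mu'\in U'}\mu'h-\sup_{m'\in U}\Lambda_{m'}(h,P)\Big]\Big).$$
For small neighborhoods and large $T$, this is at most $e^{-a_T(1-\delta)}$. By compactness, finitely many sets $U\times U'$ cover all such pairs $(m,\mu)$. Let $\delta\downarrow0$. ∎

### A.4 Proof of Theorem 2.2

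**Part 1.** If $(\mu,P)\notin B$, separation gives $\ell$ with $\hat c_B(\ell,\mu)<P\ell$. As $c^\star\le\hat c_B$, some valid predictor is below $P\ell$ on a neighborhood of $\mu$. By compactness,
$$\{\hat P_Th\ge y\}\ \text{ is rare under }P\text{ whenever }y>b(h,P).\tag{5}$$

Suppose $J(m)<1$, and put $\theta=1-J(m)$. Let $m^\theta$ be the image of $m$ under $s\mapsto\theta s$, so that $I_{m^\theta}=I_m/\theta$. We show that $m^\theta\in M(B)$.

Fix $h$ and $P$, and set $g(\lambda)=\Lambda_m(\lambda h,P)$. This function is convex. It is differentiable on $(0,\infty)$ by dominated convergence, since each $e_s(\lambda h,P)$ has derivative bounded by $\|h\|_\infty$ there. The function $k(\lambda)=\lambda g'(\lambda)-g(\lambda)$ is continuous and nondecreasing, with $k(0+)=0$. We claim that
$$k(\lambda)<\theta\quad\Longrightarrow\quad g'(\lambda)\le b(h,P).\tag{6}$$

Take any deterministic weights, along any subsequence of $T$, whose profiles converge to $m$. By (3), the scaled cumulant generating functions of $\hat P_Th$ converge to $g$. Tilt the law by $e^{a_T\lambda\hat P_Th}$. Chernoff's bound and differentiability of $g$ at $\lambda$ show that $\hat P_Th\to g'(\lambda)$ in probability under the tilted laws. Undoing the tilt gives, for each $\delta>0$ and all large $T$,
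$$\operatorname{Prob}\big(\hat P_Th\ge g'(\lambda)-\delta\,\big|\,w\big)\ge e^{-a_T(k(\lambda)+(\lambda+1)\delta)}.$$

Since the sequence of weights was arbitrary, there is a neighborhood $U$ of $m$ such that this bound holds for all large $T$ and all weights with profile in $U$. Also, $\limsup a_T^{-1}\log\operatorname{Prob}(m_T\in U)\ge-J(m)$. If $k(\lambda)<\theta$, the event $\{\hat P_Th\ge g'(\lambda)-\delta\}$ is therefore not rare for small $\delta$. Now (5) gives (6).

Let $\lambda^*=\sup\{\lambda:k(\lambda)<\theta\}\in(0,\infty]$. If $\lambda^*$ is finite, then $k(\lambda^*)=\theta$. Otherwise $0\le k<\theta$ everywhere. In both cases $(\theta-k(\lambda))/\lambda\to0$ as $\lambda\uparrow\lambda^*$, so
$$\sigma_{m^\theta}(h,P)=\inf_{\lambda>0}\frac{\theta+g(\lambda)}\lambda\le\lim_{\lambda\uparrow\lambda^*}g'(\lambda)\le b(h,P).$$
Thus $m^\theta\in M(B)$.

It follows that $I_m(\mu,P)>1-J(m)$ whenever $J(m)<1$ and $(\mu,P)\notin B^\circ$. By Lemma A.3, $B^\circ$ covers. Lemma A.1(1) gives Part 1 and the dominating predictor $\hat c'$.

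**Part 2.** Moving mass of $m$ to smaller values of $s$ shrinks $K_m$. Rounding down therefore shows that $M(B)$ has a countable dense subset $M_0$ of profiles of the form
$$m=p_0\delta_0+\sum_{i=1}^np_i\delta_{s_i},\qquad 0<s_i<\infty.$$
Draw $m$ from a fixed law that charges every element of $M_0$. Use $\lfloor Tp_i/s_i\rfloor$ clusters of weight $s_i/T$ for each $i$, and put the remaining weight in $w_0$.

At speed $T$ the profile $m_T$ always lies in $M(B)$. Hence $J=\infty$ outside $M(B)$, and $B^\circ$ covers by Lemma A.3.

Conditionally on $m\in M_0$, Sanov's theorem and the contraction principle give a large deviation principle for $\hat P_T$ with rate
$$\inf\Big\{\sum_i\frac{p_i}{s_i}\mathrm{KL}(Q_i\|P):\ \mu=p_0P+\sum_ip_iQ_i\Big\}.$$
This rate is convex and lower semicontinuous, with conjugate $\Lambda_m(\cdot,P)$. It therefore equals $I_m(\mu,P)$. Pairs with $I_m<1$ are thus plausible, and moving $\mu$ toward $P$ shows that they are dense in $K_m$.

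For general $m\in M(B)$, take $m_n\to m$ in $M_0$ and fix $P$. By Lemma A.2, the support functions of $\{\mu:(\mu,P)\in K_{m_n}\}$ converge to that of $\{\mu:(\mu,P)\in K_m\}$. The images of these sets under any finitely many continuous test functions then converge in Hausdorff distance. So every pair in $K_m$, and hence in $B^\circ$, is a limit of plausible pairs. Lemma A.1 gives $c^\star=\hat c_{B^\circ}$. ∎

## Appendix B. Omitted proofs of Section 3

### B.1 Preliminaries on divergences

We use that $D_f$ is jointly convex, is jointly lower semicontinuous, does not increase under Markov kernels, and satisfies
$$D_f(\mu\|P)=\sup\{\mu h-P\varphi(h):h\in C(\Sigma),\ \max h<H\};\tag{7}$$
see Liero et al. (2018, Section 2) for this duality.

**Lemma B.1.**

1. *If $\mu_n\to\mu$ and $P\in\mathcal P$, there are $P_n\to P$ with $D_f(\mu_n\|P_n)\le D_f(\mu\|P)$ and $D_f(P_n\|\mu_n)\le D_f(P\|\mu)$. In particular, $\hat c_{f,r}$ is continuous in $\mu$.*
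2. *For $r>0$, every pair with $D_f\le r$ is a limit of finite pairs with $D_f<r$.*

*Proof.* (1) Choose Markov kernels that send $\mu$ to $\mu_n$ with mean displacement tending to zero. Redefine them as the identity on a $\mu$-null set carrying the $\mu$-singular part of $P$. The images $P_n$ of $P$ converge to $P$, and data processing gives the inequalities.

(2) Map both distributions onto a finite $1/n$-net. Then mix each with the uniform distribution on the net, giving the latter weight $1/n$. ∎

### B.2 Proof that (c) implies (b)

By Bernstein's theorem, $\varphi'(h)=\int e^{hs}\kappa(ds)$ for $h<H$, for a measure $\kappa$ on $[0,\infty)$. For any $t>0$ we have $\varphi'\le t$ to the left of $\partial f(t)$. Thus $\kappa(\{0\})=\varphi'(-\infty)=0$.

The total mass of $\kappa$ is $\varphi'(0-)$, the smallest minimizer of $f$. If $H>0$, differentiability of $\varphi$ at 0 makes 1 the only minimizer. If $H=0$, then $f$ vanishes on $[1,\infty)$, so by definition of a generator it is positive on $(0,1)$. In both cases $\kappa$ is a probability measure. ∎

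### B.3 Proof that (b) implies (a)

Integrating (4) gives $\varphi(h)=\int(e^{hs}-1)\,\nu(ds)$ for $h<H$.

**Lemma B.2.** *In the cluster framework of $f$:*

1. *For closed $V$, $\ \limsup T^{-1}\log\operatorname{Prob}(\hat P_T\in V)\le-\inf_{\mu\in V}D_f(\mu\|P)$.*
2. *For a finite pair $(\mu,P)$ and a neighborhood $U$ of $\mu$, $\ \liminf T^{-1}\log\operatorname{Prob}(\hat P_T\in U)\ge-D_f(\mu\|P)$.*

*Proof.* Let $Y_T=T^{-1}\sum_js_j\delta_{\xi_j}$, before conditioning.

(1) For $\max h<H$, Campbell's formula gives
$$\log\mathbb Ee^{TY_Th}=TP\varphi(h)-P\log(1-h/H_T).$$
The last term is present only with the second Poisson process, and its contribution is bounded above in $T$. On the conditioning event, $|Y_Th-\hat P_Th|\le\epsilon_T\|h\|_\infty$. Hence
$$\operatorname{Prob}(\hat P_Th>y)\le e^{-T(y-P\varphi(h))+o(T)}.$$
Equation (7) and a finite cover of $V$ by such half-spaces give the claim.

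(2) Let $A$ be the common support. The variables $Y_T(z)$, $z\in A$, are independent. Fix $z$, and put $p=P(z)$, $t=\mu(z)/p$ and $\eta_T=\epsilon_T/(2|A|)$.

If $t<\varphi'(H-)$, choose $h<H$ with $\varphi'(h)=t$. Otherwise the second process is present, and we take any $h<H$. In both cases set $u=\varphi'(h)\le t$.

Tilt the intensity of the first process at $z$ by $e^{hs}$. Its contribution to $Y_T(z)$ then has mean $pu$ and variance $p\varphi''(h)/T=o(\eta_T^2)$. Under the original law, this contribution therefore lies within $\eta_T$ of $pu$ with probability at least $e^{-Tp(hu-\varphi(h))-o(T)}$.

The second process, if present, contributes $G/T$, where $G\sim\mathrm{Gamma}(p,H_T)$. If $t=u$, this is at most $\eta_T$ with probability tending to one. If $t>u$, the gamma density shows that it lies within $\eta_T$ of $p(t-u)$ with probability $e^{-TpH(t-u)+o(T)}$.

The combined exponent is $pf(t)$ in the first case. In the second it is at most $p[f(t)+(H-h)t]$, and we let $h\uparrow H$. When these events hold for all $z$, the conditioning event holds and $\hat P_T\in U$ for large $T$. Multiply over $z$. ∎

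**Minimality.** By Lemmas B.1(2) and B.2(2), every pair with $D_f\le r$ is a limit of plausible pairs at speed $rT$. So $c^\star\ge\hat c_{f,r}$.

**Validity.** Fix $\ell$ and $P$. If $\ell$ is $P$-almost surely constant, then $\hat c_{f,r}(\ell,\hat P_T)\ge\hat P_T\ell=P\ell$ almost surely.

Otherwise, consider the closed set $V=\{\hat c_{f,r}(\ell,\cdot)\le P\ell\}$. By Lemma B.2(1), it suffices to show that $D_f(\mu\|P)\ge r$ on $V$.

Suppose $D_f(\mu\|P)<r$, and write $\mu=tP+\mu^\perp$. The sets $E_n=\{t\le n,\ f(t/2)\le n\}$ increase to a set of full $P$-measure. Choose $n$ such that $\ell$ is not almost surely constant on $E_n$, and let
$$v=(\ell-\mathbb E_P[\ell\mid E_n])\mathbf 1_{E_n},\qquad P_\delta=(1+\delta v)P.$$
For small $\delta>0$, $P_\delta$ is a distribution with $P_\delta\ell>P\ell$. On $E_n$, convexity bounds $f$ uniformly on the intervals $[t/2,2t]$. Dominated convergence thus gives $D_f(\mu\|P_\delta)<r$ for small $\delta$. Hence $\mu\notin V$. ∎

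### B.4 Proof that (a) implies (c)

Let $B=\{D_f\le\rho\}$. We show that $\hat c_B=\hat c_{B^\circ}$ implies (c). By Theorem 2.2, this proves both the implication and the last assertion of Theorem 3.2.

**Lemma B.3 (Interpolation).** *Let $(\mu,P)\in B^\circ$ be a finite pair with support $A$, $|A|\ge2$, and $D_f(\mu\|P)=\rho$. Put $t_z=\mu(z)/P(z)$ and choose $h_z\in\partial f(t_z)$. There is a measure $\kappa$ on $[0,\infty)$ with*
$$\int e^{sh_z}\kappa(ds)\le t_z\qquad(z\in A),$$
*and with equality whenever $h_z<\max_Ah$.*

*Proof.* We extend functions on $A$ continuously to $\Sigma$ without changing their maximum.

Take $(\mu_n,P_n)\in K_{m_n}$ converging to $(\mu,P)$, with $m_n\in M(B)$. By Lemma A.2 we may assume $m_n\to m\in M(B)$. For any such extension $g$, we have $e_s(g,P_n)\to e_s(g,P)$ for finite $s$. This also holds at $s=\infty$, because
$$e_s(g,P_n)\le e_\infty(g,P_n)\le\max g=e_\infty(g,P).$$
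These functions of $s$ are monotone and their limit is continuous, so the convergence is uniform on $[0,\infty]$. Thus $\Lambda_{m_n}(g,P_n)\to\Lambda_m(g,P)$, and
$$\mu g-\Lambda_m(g,P)\le1\qquad\text{for all }g\in\mathbb R^A.\tag{8}$$

Since $\max h\le H$, the subgradient inequality gives $D_f(\mu'\|P)\ge\rho+\mu'h-\mu h$ for all $\mu'$. So $b(h,P)=\mu h$. Combining (8) with $\sigma_m\le b$ yields
$$\mu h=\inf_{\lambda>0}\Psi(\lambda,m).$$

*Case I: the infimum is attained at some $\lambda$.* Then $g=\lambda h$ maximizes the left side of (8). The left partial derivative in $g_z$ gives
$$t_z\ge\int_{[0,\infty)}\frac{e^{s\lambda h_z}}{Pe^{s\lambda h}}\,m(ds).$$
If $h_z<\max h$, the term $e_\infty$ is locally independent of $g_z$, and the two-sided derivative gives equality. Let $\kappa$ be the image of $m(ds)/Pe^{s\lambda h}$, restricted to $[0,\infty)$, under $s\mapsto\lambda s$.

*Case II: the infimum is the limit as $\lambda\to\infty$.* With $q=m(\{0\})$, this means $\mu h=qPh+(1-q)\max h$. Apply (8) to $g=-\lambda\mathbf 1_{\{z\}}$, divide by $\lambda$, and let $\lambda\to\infty$. This gives $\mu(z)\ge qP(z)$. The nonnegative measure $\mu-qP$ must therefore be carried by the maximizers of $h$. Take $\kappa=q\delta_0$. ∎

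Call $t>0$ *curved* if $f$ is not affine on any neighborhood of $t$. By definition of a generator, 1 is curved.

**Lemma B.4 (Extreme pairs).** *For every sufficiently small $t_->0$ and all curved $t_1,\dots,t_n$, there is a finite pair $(\mu,P)$ with $D_f(\mu\|P)=\rho$ whose likelihood ratios include $t_-,t_1,\dots,t_n$, and such that $P$ is an extreme point of $B(\mu)$.*

*Proof.* For $t_-<1<t_+$, consider the chord of $f$ between $t_-$ and $t_+$. Its height at 1 tends to $f(t_-)+(1-t_-)H$ as $t_+\to\infty$. As $\rho<f(0)+H$, for small $t_-$ we can fix $t_+$ so that this height exceeds $\rho$. The equations
$$\sum p=1,\qquad\sum pt=1,\qquad\sum pf(t)=\rho$$
then have a positive solution on the three ratios $t_-,1,t_+$.

The three points on the graph of $f$ are not collinear, so this system is nonsingular. It keeps a positive solution after we add $t_1,\dots,t_n$ with small positive weights. Place the weights $P(z)=p$ and $\mu(z)=pt$ at $n+3$ distinct points.

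Suppose $P\pm v\in B(\mu)$. Then $v$ is carried by the support of $P$, and we may scale it to be small. Convexity forces $D_f(\mu\|P\pm v)=\rho$, and forces each function $p\mapsto pf(\mu(z)/p)$ to be affine between $P(z)-v(z)$ and $P(z)+v(z)$. So $v$ vanishes at all points with curved ratios.

If $v\neq0$, it therefore takes opposite nonzero values at the two points with ratios $t_\pm$, and $f$ is affine near both ratios. Constancy of $D_f$ gives
$$f(t_-)-t_-f'(t_-)=f(t_+)-t_+f'(t_+).$$
The two tangent lines thus meet at $t=0$. Distinct tangents of a convex function meet between their points of tangency, so these coincide. Then $f$ is affine on $[t_-,t_+]$, a contradiction. ∎

We can now finish the proof. By Lemma A.1(3), every pair from Lemma B.4 lies in $B^\circ$.

Let $h_0=f'(0+)$, which is smaller than $H$. Let $\mathcal G$ be the set of points of $(h_0,H)$ at which $\varphi$ is differentiable. For $h\in\mathcal G$, the number $\varphi'(h)>0$ is the unique maximizer of $ht-f(t)$. It is therefore curved, and $h\in\partial f(\varphi'(h))$.

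Fix $h^*\in\mathcal G$ and a sequence $(h_i)_{i\ge1}$ dense in $\mathcal G\cap(h_0,h^*)$. Take $t_-$ small and $h_-\in\partial f(t_-)$, so that $h_-<h^*$. For each $n$, Lemmas B.3 and B.4 give a measure $\kappa_n$ with
$$\int e^{sh^*}d\kappa_n\le\varphi'(h^*),\qquad\int e^{sh_-}d\kappa_n=t_-,\qquad\int e^{sh_i}d\kappa_n=\varphi'(h_i)\quad(i\le n).$$

The measures $e^{sh^*}\kappa_n$ have bounded mass. A subsequence converges vaguely on $[0,\infty)$ to a measure $e^{sh^*}\kappa$. For $h<h^*$, the function $e^{s(h-h^*)}$ vanishes at infinity. Thus $\tau(h)=\int e^{sh}\kappa(ds)$ satisfies $\tau(h_-)=t_-$ and $\tau(h_i)=\varphi'(h_i)$ for all $i\ge1$.

The one-sided derivatives of $\varphi$ are monotone and $\tau$ is continuous. Hence $\varphi$ is differentiable on $(h_0,h^*)$, with $\varphi'=\tau$. By uniqueness of Laplace transforms, $\kappa$ depends on neither $h^*$ nor $t_-$. So $\varphi'=\tau$ on $(h_0,H)$.

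Finally, let $t_-\downarrow0$. Then $h_-\to h_0$ and $\tau(h_-)\to0$. Since $\kappa\ne0$, the nondecreasing function $\tau$ is positive at every finite point. Hence $h_0=-\infty$, and (c) follows. ∎

## Appendix C. Omitted proofs of Section 4

### C.1 Proof of Proposition 4.1

For independent sampling, the bounds of Lemma B.2 are given by Sanov's theorem. Both sets $Z$ are closed, by compactness and lower semicontinuity of $D_f$.

Let $V$ be closed, with $V\times\{P\}$ disjoint from $Z$. In the adaptive case, $\hat P_T\in V$ forces $\hat Q_T$ into the closed set
$$\{Q:(Q,\mu)\in\operatorname{cl}R\text{ for some }\mu\in V\},$$
on which $D_f(\cdot\|P)>r$. In the oblivious case, $D_f(\cdot\|Q)>r$ on $V$ for every permitted $Q$. By Lemma B.2(1), $Z$ covers.

It remains to show that each $(\mu,P)\in Z$, with witness $Q$, is a limit of plausible pairs. In the adaptive case, Lemma B.1(1) lets us assume $(Q,\mu)\in R$. Approximate $(Q,P)$ by finite pairs $(Q_n,P_n)$ with $D_f<r$.

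If $\mu=Q$, these pairs are plausible without corruption, by Lemma B.2(2). Otherwise $(Q_n,\mu)$ lies in the open part of $R$ for large $n$. The adversary who reports $\mu$ whenever permitted then makes $(\mu,P_n)$ plausible.

In the oblivious case we may likewise assume $(P,Q)\in R$. Approximate $(\mu,Q)$ by finite pairs $(\mu_n,Q_n)$ with $D_f<r$. If $P=Q$, these pairs are plausible. Otherwise the adversary may choose $Q_n$ for large $n$, which makes $(\mu_n,P)$ plausible. Lemma A.1 completes the proof. ∎

### C.2 Proof of Theorem 4.2

Suppose $\hat c_B=\hat c_Z$. Take $x_1,x_2\in\Sigma$ at distance $\Delta$, and let $y_i$ be the point of the segment between them at distance $\varepsilon$ from $x_i$. For $|\theta|\le1/2$, set
$$\mu_\theta=(\tfrac12+\theta)\delta_{x_1}+(\tfrac12-\theta)\delta_{x_2},\qquad P_\theta=(\tfrac12+\theta)\delta_{y_1}+(\tfrac12-\theta)\delta_{y_2}.$$
With $\eta=\omega(\Delta-\varepsilon)-\omega(\varepsilon)>0$, we have
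$$W(\mu_0,P_\theta)=W(\mu_\theta,P_0)=\omega(\varepsilon)+\eta|\theta|.\tag{9}$$
Thus $P_0$ is an extreme point of $B(\mu_0)$. By Lemma A.1(3), $Z\subseteq B$ and $(\mu_0,P_0)\in Z$. Let $Q$ be a witness.

Consider adaptive adversaries, so that $D_f(Q\|P_0)\le r$. By (4), $\varphi$ is strictly convex, so $f$ is differentiable on $(0,\infty)$. Hence $\theta\mapsto D_f(Q\|P_\theta)$ is differentiable at 0. As $\theta\to0$ from a suitable side,
$$D_f(Q\|P_\theta)\le r+o(|\theta|).$$
Since $r>0$, convexity gives $0\le\delta=o(|\theta|)$ such that $P'=(1-\delta)P_\theta+\delta Q$ satisfies $D_f(Q\|P')\le r$. Then $(\mu_0,P')\in Z\subseteq B$.

Changing a fraction $\delta$ of one marginal changes the transport cost by at most $\delta\omega(\Delta)$. For small $\theta\ne0$, (9) therefore gives
$$W(\mu_0,P')\ge\omega(\varepsilon)+\eta|\theta|-\delta\omega(\Delta)>\omega(\varepsilon),$$
a contradiction.

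For oblivious adversaries, apply the same argument to the differentiable function $\theta\mapsto D_f(\mu_\theta\|Q)$ and to $\mu'=(1-\delta)\mu_\theta+\delta Q$.

So $\hat c_B\ne c^\star$. If $\hat c_B$ is valid, it exceeds $\hat c_Z=c^\star$ somewhere, and Lemma A.1(1) gives a valid predictor that dominates it. ∎
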